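# How Often Can Noise Reverse an Optimal Decision?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a one-person game of Fischer and Paleologou. A single winning leaf is placed uniformly at random in a complete binary tree, the node labels are corrupted independently with probability $p$, and the player must choose the half of the tree that contains the winner. Fischer and Paleologou showed that, for suitable fixed data, the Bayesian optimal choice reverses arbitrarily many times as $p$ runs through $(0,1/2)$. Their examples with $m$ reversals have at least $(m+2)!$ leaves.

We prove that the largest possible number of reversals in a tree of depth $k$ is $\gamma k+O(\log k)$, for a constant $\gamma$ with $0.72\le\gamma<0.79$. The same law holds, with a positive constant of its own, in every fixed interval of error probabilities. We also determine, to within three levels, the least depth at which a given integer polynomial vanishing at 1 occurs as the decision polynomial. We do not obtain a closed form for $\gamma$.

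## 1 Introduction

A person who acts on unreliable data seldom knows exactly how unreliable they are. If the best action changed only a few times as the noise level varied, a rough estimate of that level would usually be enough. It is therefore natural to ask how many changes a given amount of data can produce.

Fischer and Paleologou [FP91] raised this issue for tree games that Geanakoplos and Gray had introduced in their work on look-ahead. They showed that the optimal first move is given by the sign of a polynomial. They also showed that every integer polynomial vanishing at 1 has a positive multiple that arises in this way, and hence that the move can flip any prescribed number of times (their Theorem 14 and Corollary 15). The examples they give have only $O(k/\log k)$ flips at depth $k$, while counting degrees allows $k-1$. We know of no later work that narrows this gap.

In this paper, we show that the maximum number of flips at depth $k$ is

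$$\gamma k+O(\log k),\qquad 0.72\le\gamma<0.79 .$$

Thus linearly many flips are possible, yet the degree bound is off by a constant factor. We first sharpen the construction of [FP91] so that it produces the polynomial itself, at nearly the least possible depth. The question then becomes one of counting the roots in an interval of an integer polynomial of degree $n$ whose coefficients have size up to about $2^n$.

For bounded coefficients, the corresponding count has order $\sqrt n$, by Borwein, Erdélyi and Kós [BEK99] and Jacob and Nazarov [JN24]. Erdélyi [Erd24] gives the bound $O(\sqrt{n(1+\log M)})$ for coefficients bounded by $M$, which in our range is $O(n)$ with an unspecified constant.

Our method is closest to that of Smith [Smi21] and of Orloski and Sardari [OS23], who construct algebraic integers with prescribed distributions of conjugates. From their work we take the resultant and energy conditions on a measure, and the plan of rounding an oscillating real polynomial by the geometry of numbers. The rounding estimate in [Smi21] loses a factor $n^{O(\sqrt n)}$ for a fixed Hölder measure on the line. We need a loss of $n^{O(1)}$, uniformly in the measure, and we obtain it from the Hankel determinant method of Davenport and Schmidt [DS69] (see also [RW04]).

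Our results concern the worst case over the observed data. They do not say that typical data produce many flips, or that much is at stake at each flip.

## 2 The Game and Its Polynomial

This section recalls the model of [FP91] and defines the quantities to be estimated.

Let $T$ be a complete binary tree of depth $k\ge1$, with left and right subtrees $L$ and $R$. One of the $2^k$ leaves is chosen uniformly at random to be winning. The nodes on the path from the root to that leaf are labelled 1, and all other nodes are labelled 0. Each label is then reversed independently with probability $p\in(0,1/2)$. The resulting labelling $\theta$ is the *view*. Every 0/1 labelling has positive probability of being the view.

**Game I:** The player sees $T$, $\theta$ and $p$, and names $L$ or $R$. She wins if the subtree she names contains the winning leaf.

**Definition 1** For a labelled tree $X$, let $\Phi_X(c)=\sum_\pi c^{f(\pi)}$, where $\pi$ ranges over the root-to-leaf paths of $X$ and $f(\pi)$ counts the 1's on $\pi$. The *decision polynomial* of a view is $q_T=\Phi_L-\Phi_R$.

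**Lemma 1** ([FP91]) *Let $c=((1-p)/p)^2$. Then Left is strictly better than Right if $q_T(c)>0$, and strictly worse if $q_T(c)<0$.*

**Proof:** Compare the likelihood of $\theta$ when $\pi$ is the winning path with its likelihood when all true labels are 0. The ratio is $c^{f(\pi)-(k+1)/2}$. The label of the root contributes equally to all paths, so the posterior odds of $L$ against $R$ are $\Phi_L(c):\Phi_R(c)$. ■

**Definition 2** A *window* is a nonempty open interval $I\subseteq(0,1/2)$. A *flip* of a view is a value of $p$ at which $q_T$ changes sign. Let $F_I(k)$ be the largest number of flips in $I$ of any view of depth $k$.

We fix a window $I$ and let $J\subseteq(0,1)$ be its image under $p\mapsto x=1/c$. Constants implied by $O(\cdot)$ depend only on $I$. We write $\mathbb S$ for the unit circle, $\|P\|$ for $\max_{\mathbb S}|P|$, and $\|P\|_1$ for the sum of the absolute values of the coefficients of $P$.

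**Definition 3** Let $Z(n)$ be the largest number of distinct roots in $J$ of a nonzero integer polynomial $P$ with $\deg P\le n$ and $\|P\|\le2^n$.

## 3 Building a View for a Given Polynomial

As in [FP91], we plant small labelled trees inside $L$ and $R$. We plant them in matched pairs, so that their unwanted paths cancel.

**Theorem 2** *Let $q$ be a nonzero integer polynomial with $q(1)=0$, and let*
$$h=\max\{\deg q,\ \lceil\log_2\|q\|_1\rceil\}.$$
*Any view whose decision polynomial is a nonzero integer multiple of $q$ has depth at least $h$. For every $k\ge h+3$, some view of depth $k$ has $q_T=q$.*

**Proof:** At depth $k$, both $\Phi_L$ and $\Phi_R$ have degree at most $k$ and nonnegative coefficients summing to $2^{k-1}$. This gives the first claim.

For the second, call an ordered pair $(X,Y)$ of labelled complete trees of the same depth $t$ a *gadget*. Its *value* is $\Phi_X-\Phi_Y$ and its *cost* is $2^t$. Exchanging $X$ and $Y$ negates the value. We use two kinds.

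- For $t\ge j$, label the top $j$ levels of $X$ with 1, and all other nodes of both trees with 0. The value is $2^t(c^j-1)$.
- For $t=j$ and $0\le r\le2^j$, label all internal nodes of both trees with 1, together with exactly $r$ leaves of $X$. Label the other leaves 0. The value is $rc^j(c-1)$.

Let $m=\deg q$ and write $q=(c-1)\sum_{j<m}g_jc^j$. Choose $r_j\equiv g_j\pmod{2^{j+1}}$ with $|r_j|\le2^j$. Gadgets of the second kind, of total cost less than $2^m$, have values summing to $(c-1)\sum_j r_jc^j$. What remains is

$$\tilde q=(c-1)\sum_{j<m}(g_j-r_j)c^j=\sum_{j\ge1}\tilde q_j\,(c^j-1).$$

Here the coefficient $\tilde q_j$ is divisible by $2^j$, and $\|\tilde q\|_1\le\|q\|_1+2^{m+1}$. Expanding each $|\tilde q_j|$ in binary, we obtain $\tilde q$ from gadgets of the first kind, of total cost at most $\|\tilde q\|_1$.

The overall cost is at most $\|q\|_1+3\cdot2^m\le2^{k-1}$. Place the gadgets from left to right in order of decreasing depth. Since their costs are powers of 2, the trees $X$ fit as disjoint subtrees of $L$ reaching down to its leaves. Put each $Y$ at the corresponding position in $R$, and label all remaining nodes 0. Leaves outside the gadgets contribute equally to $\Phi_L$ and $\Phi_R$, so $q_T=q$. ■

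**Example 1** To obtain $m$ flips, [FP91] uses a multiple of $q=(c-1)(c-2)\cdots(c-m-1)$. Since $\|q\|_1=(m+2)!$, any such view has at least $(m+2)!$ leaves.

**Corollary 3** *We have $F_I(k)\le Z(k)$. If $k\ge n+2\log_2(n+1)+4$, then $F_I(k)\ge Z(n)-1$.*

**Proof:** For the first claim, consider $x^kq_T(1/x)$. For the second, we may assume $Z(n)\ge2$. Let $P$ attain $Z(n)$. Its derivative changes sign between any two consecutive roots of $P$. Apply Theorem 2 to $q=(c-1)c^{n-1}P'(1/c)$, which has degree at most $n$ and satisfies $\|q\|_1\le n(n+1)2^n$. ■

## 4 Counting Flips

We estimate $Z(n)$ by converting good polynomials of one degree into good polynomials of another. Raising the degree is easy. Lowering it takes up most of this section.

### 4.1 From small polynomials to large ones

**Lemma 4** *The limit $\gamma_I=\lim Z(n)/n$ exists and is positive. Moreover,*
$$Z(n)\le\gamma_In+\log_2(n+2)+1. \tag{1}$$

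**Proof:** Let $\gamma_I=\liminf Z(n)/n$, which is at most 1. Suppose that $P$ attains $Z(n)\ge2$. The numbers $y_j=2\cos\frac{(2j-1)\pi}{2r}$, $1\le j\le r$, are the roots of a monic integer polynomial, namely a rescaled Chebyshev polynomial. Hence

$$P_r=\prod_{j=1}^r(P'-y_jP)$$

is a nonzero integer polynomial of degree at most $rn$. Bernstein's inequality $\|P'\|\le n\|P\|$ gives $\|P_r\|\le((n+2)2^n)^r$.

Between consecutive real roots of $P$, the quotient $P'/P$ takes every real value. So $P_r$ has at least $r(Z(n)-1)$ distinct roots in $J$. Since $Z$ is nondecreasing, letting $r\to\infty$ gives

$$\gamma_I\ge\frac{Z(n)-1}{n+\log_2(n+2)}.$$

This proves (1), which is trivial when $Z(n)\le1$, and (1) shows that the limit exists. Finally, $J$ contains two rational numbers, so $Z(n)\ge2$ for some $n$, and $\gamma_I>0$. ■

### 4.2 Rounding to integer coefficients

Let $n\ge2$, $\delta=n^{-5}$ and $\Gamma=\bar J\cup\mathbb S$. Let $a\ge0$, and let $\mu$ be a probability measure on $\Gamma$ that is invariant under complex conjugation. Define

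$$\begin{aligned}
u(z)&=a+\int\log|z-t|\,d\mu(t),\\
U(z)&=a+\int\log\max(|z-t|,\delta)\,d\mu(t),\\
\omega(z)&=a+\int\log(|z-t|+\delta)\,d\mu(t).
\end{aligned}$$

**Definition 4** The pair $(\mu,a)$ is *$n$-admissible* if

$$\log|b|+\sum_{Q(\alpha)=0}U(\alpha)\ge0 \tag{2}$$

for every nonzero integer polynomial $Q$, where $b$ is its leading coefficient and roots are counted with multiplicity, and if

$$a+\int U\,d\mu\ge0. \tag{3}$$

All estimates below are uniform in $\mu$ and $a$.

To replace a measure by points, we traverse $\Gamma$ by running along $\bar J$ and then once around $\mathbb S$. A finite measure on $\Gamma$ can be cut, in this order, into consecutive *pieces* of mass 1 and a remainder of mass less than 1. Atoms are split where necessary. The next lemma is a form of Koksma's inequality.

**Lemma 5** *Cut a finite measure $\sigma$ on $\Gamma$ in this way, and choose a point $t_j$ in the stretch occupied by each piece. Then, for $|z|\le2$,*
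$$\sum_j\log(|z-t_j|+\delta)=\int\log(|z-t|+\delta)\,d\sigma(t)+O(\log n).$$

**Proof:** The integrand is $O(\log n)$ in absolute value and has a bounded number of intervals of monotonicity along the traversal. Its total variation is therefore $O(\log n)$. The error from each piece is at most the variation over its stretch, and the remainder contributes $O(\log n)$. ■

Let $V_n$ be the space of real polynomials of degree at most $n$, and let $\Lambda_n$ be the lattice of integer polynomials in it, with $\Lambda_{-1}=0$. Linear forms on $V_n$ are extended to complex polynomials by linearity.

**Lemma 6** *Let $\ell$ be a nonzero linear form on $V_n$ with integer values on $\Lambda_n$. There are an integer $r$ with $1\le r\le n/2+1$ and a nonzero $Q\in\Lambda_r$ with the following property. If $d=n-2r+2$, then every complex polynomial $E=E_0\prod_{j=1}^d(x-t_j)$ satisfies*
$$\left|\det\big[\ell(x^{i+j}E)\big]_{0\le i,j<r}\right|\ \ge\ |E_0|^r\prod_{j=1}^d|Q(t_j)|. \tag{4}$$

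**Proof:** Let $r$ be least such that $\ell(QV_{n-r})=0$ for some nonzero $Q\in\Lambda_r$, and take $Q$ primitive. The condition consists of $n-r+1$ integer equations in $r+1$ unknowns, so $r\le n/2+1$. Also $r\ge1$, since $\ell\ne0$.

By Gauss's lemma, $\mathcal M=\Lambda_{r+d-1}/Q\Lambda_{d-1}$ is a free abelian group of rank $r$. The formula $(f,g)\mapsto\ell(fg)$ defines an integer pairing on $\Lambda_{r-1}\times\mathcal M$, because $(r-1)+(d-1)=n-r$. By the minimality of $r$, no nonzero $f$ pairs to zero with all of $\mathcal M$. So the determinant of the pairing is a nonzero integer.

The determinant in (4) is this integer times the determinant of the map $f\mapsto Ef$ from $\Lambda_{r-1}\otimes\mathbb C$ to $\mathcal M\otimes\mathbb C$, taken in integer bases. Up to sign, the latter equals the determinant of the map $(f,g)\mapsto Ef+Qg$, where $\deg f<r$ and $\deg g<d$. This is the Sylvester resultant of $E$ and $Q$ with formal degrees $d$ and $r$. Its absolute value is the right side of (4). ■

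We use the following transference theorem. *For any norm on $\mathbb R^D$, if every nonzero integer linear form has dual norm at least $\varepsilon$, then every point lies within distance $D^2/\varepsilon$ of $\mathbb Z^D$.* For Euclidean norms, Banaszczyk [Ban93] proves the bound $D/(2\varepsilon)$. John's ellipsoid theorem extends it to all norms at the cost of a factor $\sqrt D$.

**Lemma 7** *If $(\mu,a)$ is $n$-admissible, then for every $G\in V_n$ there is a $P\in\Lambda_n$ with $|P-G|\le n^{O(1)}e^{n\omega}$ on $\Gamma$.*

**Proof:** Give $V_n$ the norm $\max_\Gamma|G|e^{-n\omega}$. By transference, it suffices to show that every $\ell$ as in Lemma 6 has dual norm $\|\ell\|_*\ge n^{-O(1)}$. Take $r$, $d$ and $Q$ from that lemma.

For an integer $s\ge0$, draw a random *$s$-sample* as follows. Cut $s\mu$ into $s$ pieces, and draw $t_j$ from the $j$th piece. Put $t_j'=t_j+\delta e^{i\varphi_j}$ with $\varphi_j$ uniform, all choices being independent. Averaging $\log|z-t_j'|$ over $\varphi_j$ gives $\log\max(|z-t_j|,\delta)$.

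First draw a $d$-sample, and put $E=e^{da}\prod_j(x-t_j')$. If $b$ is the leading coefficient of $Q$, the expected logarithm of the right side of (4) is

$$d\Big((r-\deg Q)a+\log|b|+\sum_{Q(\alpha)=0}U(\alpha)\Big).$$

This is nonnegative by (2). Fix an outcome for which the right side of (4) is at least 1.

Next draw an $r$-sample, and put $f_i=e^{(r-1)a}\prod_{j\ne i}(x-t_j')$ for $1\le i\le r$. By Vandermonde's formula, the determinant $\Delta$ of the coefficients of the $f_i$ satisfies

$$\log|\Delta|^2=2r(r-1)a+\sum_{i\ne j}\log|t_i'-t_j'|.$$

The average of $\log|t_i'-t_j'|$ over both angles is at least $\log\max(|t_i-t_j|,\delta)$. Let $A$ be the integral of this last kernel against $\mu\times\mu$. The kernel lies between $\log\delta$ and $\log2$, and (3) says that $2a+A\ge0$. Adding and subtracting the $r$ diagonal terms, we get

$$\mathbf E\log|\Delta|^2\ge2r(r-1)a+r^2A-r\log2\ge r\log(\delta/2).$$

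Fix an outcome with $|\Delta|^2\ge(\delta/2)^r$. A change of basis in (4) now gives

$$\left|\det[\ell(f_if_jE)]\right|\ge(\delta/2)^r. \tag{5}$$

On the other hand, $|z-t_j'|\le|z-t_j|+\delta$, and $\omega-a=O(\log n)$ on $\Gamma$. Lemma 5 therefore gives $|E|\le n^{O(1)}e^{d\omega}$ and $|f_i|\le n^{O(1)}e^{(r-1)\omega}$ on $\Gamma$. Since $d+2(r-1)=n$, each $f_if_jE$ has norm at most $n^{O(1)}$. So do the polynomials formed from the real and imaginary parts of its coefficients, because $\omega(\bar z)=\omega(z)$.

The left side of (5) is thus at most $(r\,n^{O(1)}\|\ell\|_*)^r$. Taking $r$th roots gives $\|\ell\|_*\ge n^{-O(1)}$. ■

We now construct a polynomial whose oscillations are large enough to survive this rounding. We use repeatedly the inequality

$$|(1+\eta)z-t|^2\ge|z-t|^2+\eta^2\qquad(|z|=1,\ |t|\le1,\ \eta>0), \tag{6}$$

which follows from $\operatorname{Re}(1-t\bar z)\ge0$.

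**Lemma 8** *If $(\mu,a)$ is $n$-admissible, then some nonzero $P\in\Lambda_n$ has at least $\lfloor n\mu(\bar J)\rfloor$ distinct roots in $J$ and satisfies*
$$|P(z)|\le n^{O(1)}e^{nu(z')}\qquad\text{for }z\in\mathbb S,\text{ where }z'=(1+1/n)z.$$

**Proof:** Let $M=\lfloor n\mu(\bar J)\rfloor$. Write the part of $n\mu$ outside $\bar J$ as the sum of a measure $\sigma$ on the closed upper half circle and its conjugate. Apply Lemma 5 to $n\mu|_{\bar J}$ and to $\sigma$. We obtain points $t_1,\dots,t_M\in\bar J$ and a list of at most $n-M$ points $\zeta_j\in\mathbb S$, in conjugate pairs, such that for $|z|\le2$,

$$na+\sum_j\log(|z-t_j|+\delta)+\sum_j\log(|z-\zeta_j|+\delta)=n\omega(z)+O(\log n). \tag{7}$$

The $t_j$ may cluster, so we separate them by the Bernstein–Szegő construction [Sze75]. Let $J$ have midpoint $x_0$ and length $4\kappa$. Write $x=x_0+\kappa(w+1/w)$ and $t_j=x_0+2\kappa\cos\varphi_j$. With $\eta=n^{-2}$, put

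$$H_j(w)=\frac\kappa w\big(w-(1-\eta)e^{i\varphi_j}\big)\big(w-(1-\eta)e^{-i\varphi_j}\big),\qquad H=\prod_{j=1}^MH_j.$$

If $\eta$ were 0, then $H_j(w)$ would equal $x-t_j$. Define

$$G(x)=e^{na}\cdot\frac{H(w)+H(1/w)}2\cdot\prod_j\big(x-(1+\eta)\zeta_j\big).$$

The middle factor is a real polynomial in $x$ of degree at most $M$, so $G\in V_n$. The last product is positive on $\bar J$.

Inside $\mathbb S$, the function $H$ has $2M$ zeros and a pole of order $M$. Also $H(1)>0$. By symmetry, its argument increases by $M\pi$ along the upper half circle. Hence there are points $y_0>\dots>y_M$ of $\bar J$ at which $H$ is real, with alternating signs. At these points the middle factor of $G$ equals $H$.

For $|w|=1$ we have $|w-(1-\eta)e^{i\varphi}|^2=(1-\eta)|w-e^{i\varphi}|^2+\eta^2$. This identity and (6) show that, for $x\in\bar J$,

$$|H_j(w)|\ge\max\big((1-\eta)|x-t_j|,\ \kappa\eta^2\big),\qquad|x-(1+\eta)\zeta_j|\ge\max(|x-\zeta_j|,\ \eta).$$

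Since $\delta=\eta^2/n$, we get $|x-t_j|+\delta\le(1+O(1/n))|H_j(w)|$, and similarly for the $\zeta_j$. So (7) gives

$$|G(y_i)|\ge n^{-O(1)}e^{n\omega(y_i)}. \tag{8}$$

For $x=z\in\mathbb S$, both $w$ and $1/w$ are bounded, so $H_j(w^{\pm1})=z-t_j+O(\eta)$. Likewise $z-(1+\eta)\zeta_j=z-\zeta_j+O(\eta)$. By (6), $|z-t|+O(\eta)\le(1+O(1/n))|z'-t|$ for all $t\in\Gamma$. So (7), applied at $z'$, gives $|G(z)|\le n^{O(1)}e^{n\omega(z')}$.

Now apply Lemma 7 to $n^CG$, for a sufficiently large constant $C$. By (8), the resulting $P$ has the sign of $G$ at every $y_i$, and hence has at least $M$ distinct roots in $J$. The bound on $\mathbb S$ follows because (6) implies $\omega(z)\le\omega(z')\le u(z')+n\delta$. ■

### 4.3 From large polynomials to small ones

Given a good polynomial of large degree $N$, we would like to raise it to the power $n/N$. Its repeated factors may prevent the corresponding measure from being admissible. We therefore split each exponent in two. The integer parts already define an integer polynomial, and the fractional parts turn out to give an admissible pair.

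**Lemma 9** $Z(n)\ge\gamma_In-O(\log n)$.

**Proof:** Let $n$ be large. Choose $N$ so large that $(n/N)(Z(N)-n)\ge\gamma_In-1$. Let $P$ be a primitive polynomial attaining $Z(N)$, and write $P=\pm\prod S_i^{e_i}$, where the $S_i$ are pairwise coprime irreducible integer polynomials. Let $S_i$ have degree $d_i$ and leading coefficient $b_i$. Put

$$D=\prod_iS_i^{\lfloor e_in/N\rfloor},\qquad\varepsilon_i=e_in/N-\lfloor e_in/N\rfloor,$$
$$n'=n-\deg D,\qquad d_\infty=n'-\sum_i\varepsilon_id_i\ge0.$$

Give each root of $S_i$ the weight $\varepsilon_i$. At most $n$ distinct roots of $P$ are roots of $D$, and every other root has weight at least $n/N$. So the roots in $J$ have total weight at least $\gamma_In-1$. In particular, $n'\ge\max(2,\gamma_In/2)$. We use Section 4.2 with $n'$ in place of $n$, so that $\delta=(n')^{-5}$.

*The measure.* Put $\hat\alpha=\alpha$ if $|\alpha|\le1$, and $\hat\alpha=1/\bar\alpha$ otherwise. Let $\beta_\alpha$ be the unit mass at $\alpha$ if $\alpha\in J\cup\mathbb S$, and the Poisson measure of $\hat\alpha$ on $\mathbb S$ otherwise. Let $\beta_\infty$ be the uniform probability measure on $\mathbb S$.

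Suppose that $Y$ is continuous and subharmonic on $\mathbb C$, and that $Y(z)-\log|z|$ has a finite limit $Y_\infty$ at infinity. Apply the maximum principle to $Y$ inside $\mathbb S$ and to $Y-\log|z|$ outside. This gives

$$\int Y\,d\beta_\alpha+\log^+|\alpha|\ge Y(\alpha),\qquad\int Y\,d\beta_\infty\ge Y_\infty. \tag{9}$$

Let $M_i=|b_i|\prod_{S_i(\alpha)=0}\max(1,|\alpha|)$, which is at least 1. Define

$$n'\mu=\sum_i\varepsilon_i\sum_{S_i(\alpha)=0}\beta_\alpha+d_\infty\beta_\infty,\qquad n'a=\sum_i\varepsilon_i\log M_i+\log(1/\delta).$$

Then $\mu$ is a conjugation-invariant probability measure on $\Gamma$, with $n'\mu(\bar J)\ge\gamma_In-1$, and $a\ge0$. Whenever $Y_\infty\ge0$, summing (9) gives

$$n'\Big(a+\int Y\,d\mu\Big)\ge\log(1/\delta)+\sum_i\varepsilon_i\Big(\log|b_i|+\sum_{S_i(\alpha)=0}Y(\alpha)\Big). \tag{10}$$

*Admissibility.* Condition (2) is additive over factors and holds for constants. So let $Q$ be primitive and irreducible, with degree $d\ge1$ and leading coefficient $b$. Apply (10) to $Y(t)=\log\max(|z-t|,\delta)$, and sum over the roots $z$ of $Q$. Since $n'\ge\sum\varepsilon_id_i$, we find that $n'$ times the left side of (2) is at least

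$$d\log(1/\delta)+\sum_i\varepsilon_i\Big(d_i\log|b|+d\log|b_i|+\sum_{Q(z)=0}\ \sum_{S_i(\alpha)=0}\log\max(|z-\alpha|,\delta)\Big).$$

If $S_i\ne\pm Q$, the expression in parentheses is at least $\log|\operatorname{Res}(Q,S_i)|\ge0$. If $S_i=\pm Q$, it is at least $\log|\operatorname{disc}Q|+d\log\delta\ge d\log\delta$. The second case occurs at most once, and $\varepsilon_i<1$, so (2) holds. Condition (3) then follows from (10) with $Y=U$, together with (2) for each $S_i$.

*The polynomial.* Lemma 8 supplies a nonzero $P_1\in\Lambda_{n'}$ with at least $\gamma_In-2$ distinct roots in $J$. The product $DP_1$ has degree at most $n$, and it remains to bound its norm.

Put $S_i^*(z)=M_i\prod_{S_i(\alpha)=0}(z-\hat\alpha)$ and $P^*=\prod(S_i^*)^{e_i}$. Let $z\in\mathbb S$ and $z'=(1+1/n')z$. By (6),

$$|S_i(z)|=|S_i^*(z)|\le|S_i^*(z')|.$$

Also $\int\log|z'-t|\,d\beta_\alpha(t)=\log|z'-\hat\alpha|$, so

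$$e^{n'u(z')}=\delta^{-1}|z'|^{d_\infty}\prod_i|S_i^*(z')|^{\varepsilon_i}.$$

Finally, $\|P^*\|\le2^N$ and $\deg P^*\le N$, so $|P^*(z')|\le(2|z'|)^N$. Combining these facts with $n/n'=O(1)$, we obtain

$$|D(z)P_1(z)|\le n^{O(1)}|P^*(z')|^{n/N}\le n^{O(1)}2^n(1+1/n')^n\le n^{O(1)}2^n.$$

Thus $Z(n+\lceil C\log n\rceil)\ge\gamma_In-2$ for a constant $C$ and all large $n$. The lemma follows, since $Z$ is nondecreasing. ■

**Theorem 10** *For every window $I$ there is a constant $\gamma_I>0$ such that, for $k\ge2$,*
$$\gamma_Ik-O(\log k)\le F_I(k)\le\gamma_Ik+\log_2(k+2)+1.$$

**Proof:** Combine Corollary 3 with Lemmas 4 and 9. ■

## 5 The Full Range of Error Probabilities

In this section $I=(0,1/2)$ and $J=(0,1)$, and we write $\gamma$ for $\gamma_I$.

### 5.1 A lower bound

We exhibit a measure with mass $0.72$ on a segment and the rest on an arc of $\mathbb S$. Measures on arcs play a similar part in the work of Amoroso and Mignotte [AM96]. We check admissibility by comparing the potential with $\log|x|$, following Serre and Smith (see [OS23]).

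**Lemma 11** $\gamma\ge0.72$.

**Proof:** It suffices to find a pair $(\mu,a)$ with $\mu([0,1])=0.72$ whose potential $u$ satisfies

$$u(x)\ge\log|x|\ \text{ on }\mathbb C,\qquad u(0)\ge0,\qquad u\le\log2\ \text{ on }\mathbb S. \tag{11}$$

Indeed, $U\ge u$. So (2) holds for $Q=x$, and if $Q(0)\ne0$ its left side is at least $\log|Q(0)|\ge0$. The left side of (3) is at least $a+\int\log|t|\,d\mu=u(0)$. The pair is therefore $n$-admissible for every $n$. The maximum principle gives $u(x)\le\log2|x|$ outside $\mathbb S$. Lemma 8 then yields $Z(n+O(\log n))\ge\lfloor0.72n\rfloor$, as required.

We work in the variable $s=(1-x)/(1+x)$. This takes $\mathbb S$ to the imaginary axis and $[0,1]$ to itself. Set

$$m=0.72,\quad\kappa=0.65,\quad b=1-\kappa^2,\quad\rho_1=1.3,\quad\rho_0=m\rho_1,\quad\tau=\sqrt{\rho_1^2-1}=\sqrt{0.69}.$$

*The segment.* On $[0,b]$ take the positive measure

$$d\nu=\Big(\frac\kappa{1-t}-(1-m)\Big)\frac{dt}{\pi\sqrt{t(b-t)}},$$

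and let $V(s)=\int\log|s-t|\,d\nu(t)$. The substitution $y=1/(1-t)$ turns the first term of $\nu$ into the arcsine probability measure on $[1,\kappa^{-2}]$. So $\nu$ has mass $m$.

The arcsine measure on an interval $[A,B]$ has potential $\log((B-A)/4)$ on that interval. If $A>0$, its potential at 0 is $2\log((\sqrt A+\sqrt B)/2)$. These formulas give

$$\begin{aligned}
V(s)&=\log(1-s)-\log\frac{1+\kappa}{1-\kappa}-(1-m)\log\frac b4\qquad(0\le s\le b),\\
V(1)&=2\log\kappa-2(2-m)\log\frac{1+\kappa}2.
\end{aligned}$$

We also have

$$\frac1m\int t^2\,d\nu=\frac1m\Big(1-\kappa-\frac{\kappa b}2-\frac38(1-m)b^2\Big)<0.177<t_0^2,$$

where $t_0^2=\rho_0^2-\tau^2=0.186096$. By Jensen's inequality, for real $y$,

$$m\log|y|\le V(iy)\le\frac m2\log(y^2+t_0^2). \tag{12}$$

*The arc.* Let $K=\{iy:|y|\ge\tau\}$, and let $\rho=\sqrt{\tau^2+s^2}$ with $\operatorname{Re}\rho\ge0$. Put

$$W(s)=\log|\rho+\rho_1|-m\log|\rho+\rho_0|.$$

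This function is continuous on $\mathbb C$ and harmonic off $K$. On either side of $K$ we have $\rho=i\lambda$ with $\lambda$ real. There the derivative of $W$ with respect to $\operatorname{Re}\rho$ is

$$\frac{\rho_1}{\rho_1^2+\lambda^2}-\frac{m\rho_0}{\rho_0^2+\lambda^2}=\frac{\rho_1(1-m^2)\lambda^2}{(\rho_1^2+\lambda^2)(\rho_0^2+\lambda^2)}\ge0.$$

Both normal derivatives away from $K$ are thus nonnegative, and $W$ is subharmonic. It is also increasing for real $s\ge0$, since there

$$\frac{dW}{d\rho}=\frac{(1-m)\rho}{(\rho+\rho_1)(\rho+\rho_0)}.$$

*The potential.* Define

$$\psi(s)=\log2+W(s)+V(s)-\log|1-s|,\qquad u(x)=\psi(s)+\log|x|.$$

The singularities of $u$ at $x=0$ and $x=-1$ are removable. So $u$ is subharmonic on $\mathbb C$, and $u(x)-\log|x|\to\psi(-1)$ at infinity. It is therefore the potential of a pair $(\mu,a)$ with $a=\psi(-1)$. Here $\mu$ is a conjugation-invariant probability measure on $\Gamma$, and $\mu([0,1])=m$.

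For $s=iy$, we have $1+y^2=\rho_1^2-\rho^2$ and $y^2+t_0^2=\rho_0^2-\rho^2$. Hence

$$\psi(iy)=\log2+\Big[\frac12\log\Big|\frac{\rho_1+\rho}{\rho_1-\rho}\Big|-\frac m2\log\Big|\frac{\rho_0+\rho}{\rho_0-\rho}\Big|\Big]+\Big[V(iy)-\frac m2\log(y^2+t_0^2)\Big].$$

The first bracket vanishes on $K$. For $|y|<\tau$ it equals $\operatorname{artanh}(m\rho/\rho_0)-m\operatorname{artanh}(\rho/\rho_0)$, which is nonpositive by convexity. The second bracket is nonpositive by (12). This proves $u\le\log2$ on $\mathbb S$.

On $K$, (12) also gives $\psi\ge\log2+m\log(\tau/\rho_0)>0$. On $[0,b]$,

$$\psi\ge\log2+W(0)-\log\frac{1+\kappa}{1-\kappa}-(1-m)\log\frac b4>0.03,$$

since the four terms, rounded to four places, are $0.6931$, $0.3467$, $-1.5506$ and $0.5419$. Elsewhere $\psi$ is harmonic, except that it tends to $+\infty$ at $s=1$. It tends to $\log2$ at infinity. By the minimum principle, $\psi\ge0$ everywhere. Hence $u\ge\log|x|$ and $a\ge0$.

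Finally, $u(0)=W(1)+V(1)$. To four places, $W(1)=0.3761$ and $V(1)=-0.3691$, so $u(0)>0$. This proves (11). ■

### 5.2 An upper bound

We use Smyth's method of auxiliary functions [Smy84]. The only arithmetic input is that the leading coefficient of an integer polynomial, and its nonzero values at $c=1$ and $c=2$, are at least 1 in absolute value.

**Lemma 12** $\gamma<0.79$.

**Proof:** Let $P$ attain $Z(n)$. Remove all factors $c-1$ and $c-2$ from $c^nP(1/c)$, and call the result $Q$. It is an integer polynomial of degree $d\le n$ with at least $Z(n)-1$ roots in $(1,\infty)$. Let $K$ now be the arc $\{c\in\mathbb S:\operatorname{Re}c\le-7/25\}$. The removed factors have modulus at least 1 on $K$, so $|Q|\le2^n$ there.

The complement $\Omega$ of $K$ in the Riemann sphere is mapped conformally onto the right half-plane by

$$v=\frac{3s+\sqrt{9s^2+16}}4,\qquad s=\frac{c-1}{c+1}.$$

The points $c=1,2,\infty$ go to $v=1,v_2,2$, where $v_2=(1+\sqrt{17})/4$. For points with real images $v$ and $v'$, the Green function of $\Omega$ is

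$$g(c,c')=\log\Big|\frac{v+v'}{v-v'}\Big|.$$

In particular, $g(c,\infty)-\log|c|\to\log(5/3)$ as $c\to\infty$.

Let $\alpha$ range over the roots of $Q$ in $\Omega$, with multiplicity. The function

$$\log|Q(c)|-d\,g(c,\infty)+\sum_\alpha g(c,\alpha)$$

is harmonic in $\Omega$, so it is at most $n\log2$. Evaluate it at $\infty$, 1 and 2, and average with weights $0.57$, $0.28$ and $0.15$. The leading coefficient of $Q$ and the values $Q(1)$ and $Q(2)$ are nonzero integers, and $g\ge0$. Therefore

$$\sum_{\alpha>1}\phi(v(\alpha))\le n\Big(\log2+0.57\log\frac53+0.28\log3+0.15\log\frac{2+v_2}{2-v_2}\Big)<1.52\,n, \tag{13}$$

where, for $1<v<2$,

$$\phi(v)=0.57\log\frac{2+v}{2-v}+0.28\log\frac{v+1}{v-1}+0.15\log\Big|\frac{v+v_2}{v-v_2}\Big|.$$

In the variable $\xi=\log v$, each logarithm in $\phi$ has the form $\log\coth(|\xi-\xi'|/2)$. So $\phi$ is convex in $\xi$ on each side of $v_2$, and one tangent line on each side bounds it below.

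| Range of $v$ | Point of tangency | $\phi$ | $\lvert d\phi/d\xi\rvert$ | Distance in $\xi$ to either end |
|---|---|---|---|---|
| $(1,v_2)$ | $v=1.135$ | $>1.928$ | $<0.013$ | $<0.13$ |
| $(v_2,2)$ | $v=1.47$ | $>1.937$ | $<0.029$ | $<0.31$ |

Hence $\phi>1.926$ throughout. Now (13) gives $\gamma\le1.52/1.926<0.79$. ■

### 5.3 The number of flips

**Theorem 13** *There is a constant $\gamma$, with $0.72\le\gamma<0.79$, such that the largest number of times the Bayesian optimal decision for Game I flips as $p$ runs through $(0,1/2)$, over all views of depth $k$, is $\gamma k+O(\log k)$.*

**Proof:** This is Theorem 10 together with Lemmas 11 and 12. ■

**Corollary 14** *The smallest complete binary tree that has a view with at least $m$ flips has depth $m/\gamma+O(\log m)$. Its number of leaves is within a polynomial factor of $B^m$, where $B=2^{1/\gamma}$ and $2.4<B<2.62$.*

**Proof:** Solve $\gamma k+O(\log k)\ge m$ for the least $k$. ■

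## 6 Conclusions and Future Work

We have measured how sensitive the optimal move in Game I can be to the error probability. Two observations stand out.

- The number of flips can be proportional to the depth, but in deep trees it is less than 79% of the depth. The restriction is arithmetic: it comes from the fact that path counts are integers of limited size.
- Knowing $p$ to a fixed accuracy does not remove the phenomenon. In any fixed window, however short, the worst-case number of flips still grows linearly with the depth.

Several questions remain. We have not identified $\gamma$ exactly, and the problem of doing so resembles the Schur–Siegel–Smyth trace problem. We do not know whether the logarithmic error term in Theorem 10 is needed. Our lower bound passes through a transference theorem, and an explicit description of nearly extremal views would be of interest. Finally, one may ask for the distribution of the number of flips when the view is generated by the game itself.

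## References

[AM96] F. Amoroso and M. Mignotte. On the distribution of the roots of polynomials. *Annales de l'Institut Fourier*, 46:1275–1291, 1996.

[Ban93] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 296:625–635, 1993.

[BEK99] P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on $[0,1]$. *Proceedings of the London Mathematical Society*, 79:22–46, 1999.

[DS69] H. Davenport and W. M. Schmidt. Approximation to real numbers by algebraic integers. *Acta Arithmetica*, 15:393–416, 1969.

[Erd24] T. Erdélyi. The number of real zeros of polynomials with constrained coefficients. arXiv:2409.09553, 2024.

[FP91] M. J. Fischer and S. A. Paleologou. Decision making in the presence of noise. Technical Report YALEU/DCS/TR-875, Yale University, October 1991.

[JN24] M. Jacob and F. Nazarov. The Newman algorithm for constructing polynomials with restricted coefficients and many real roots. arXiv:2404.07971, 2024.

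[OS23] B. J. Orloski and N. Talebizadeh Sardari. A quantitative converse of Fekete's theorem. arXiv:2304.10021, 2023.

[RW04] D. Roy and M. Waldschmidt. Diophantine approximation by conjugate algebraic integers. *Compositio Mathematica*, 140:593–612, 2004.

[Smi21] A. Smith. Algebraic integers with conjugates in a prescribed distribution. arXiv:2111.12660, version of November 2021.

[Smy84] C. J. Smyth. Totally positive algebraic integers of small trace. *Annales de l'Institut Fourier*, 34(3):1–28, 1984.

[Sze75] G. Szegő. *Orthogonal Polynomials.* Fourth edition, American Mathematical Society, Providence, RI, 1975.
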